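# Joint Models without a Survival Sub-model: Identification and Minimax Estimation of Latent Biomarker Processes from Two Visits per Subject

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biomarker series are often ended by a clinical event whose risk depends on the underlying, unobserved trajectories. Joint models correct the resulting bias by specifying this dependence. We show that the specification is not needed. The mean and covariance of a multivariate Gaussian latent process of any rank are identified from two noisy visits per subject, provided only that leaving the study does not depend on the future of the process. We also determine the cost of not knowing the hazard. If the process has smoothness $\alpha$ and the hazard is an unknown locally Lipschitz functional of the whole past, the minimax rates are $(\log n/n)^{\alpha/(4\alpha+2)}$ for the mean and $n^{-\alpha/(6\alpha+2)}$ for the covariance. A sequence of linear programs attains both rates, with no integration over random effects. The number of biomarkers may grow polynomially in $n$, and they may be arbitrarily collinear.

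**Keywords:** Dynamic prediction; Identifiability; Informative dropout; Joint model; Minimax rate; Sparse functional data.

## 1 Introduction

In the lung transplant study analysed by Li et al. (2021), correlated chemokines were measured at a median of three irregular visits per patient, and high latent levels were associated with graft dysfunction. In such a study the patients who remain under observation are a selected group. The selection acts on trajectories that are never seen, so the data are missing not at random. Methods for sparse functional data with non-informative sampling (Yao et al., 2005; Yan and Yao, 2026) do not apply.

The standard remedy is to combine a Gaussian latent process with a survival sub-model (Wu and Carroll, 1988; Wulfsohn and Tsiatis, 1997; Zeng and Cai, 2005). Yao (2007) and Li et al. (2021) let the data determine the shape of the trajectories through reduced rank principal components. The theory of Li et al. requires a fixed spline space, a fixed rank and a correct Cox model, and their algorithm has a cost exponential in the rank. Later work offers multivariate components (Volkmann et al., 2023) and richer association structures (Oppong et al., 2026; Rustand et al., 2026), but a structure must still be chosen.

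The closest methods that avoid a dropout model restrict the trajectories instead. They use linear growth curves (Wu and Bailey, 1989), or martingale or autoregressive increments on a common visit grid (Diggle et al., 2007; Seaman et al., 2016). Aue et al. (2026) treat sparsely sampled Gauss–Markov processes under a dropout rule for which the data are missing at random.

This paper asks what can be learned when neither the trajectories nor the event risk has a prescribed form. We prove that two visits identify every continuous Gaussian process under every dropout mechanism that does not anticipate the future and leaves some subjects in the study. We then find the exact minimax rates and attain them in polynomial time. To our knowledge, neither the identification result nor the rates were previously known.

Several ingredients are borrowed. That selection on regressors preserves a Gaussian regression is classical (Lawley, 1943; Anderson, 1957). Our dropout condition is a continuous-time, latent analogue of non-future dependence (Kenward et al., 2003). The estimator combines backward regression (Bang and Robins, 2005) with $\ell_1$ methods based on estimated moments (Candès and Tao, 2007; Rosenbaum and Tsybakov, 2010; Loh and Wainwright, 2012). The difficulty here is that the regressors form an unobserved continuum, and their covariance may be singular. The main new tool is a stability inequality, Lemma 2(b), which needs no eigenvalue condition.

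Section 2 gives the model, the estimator and the theorems. Section 3 shows why the main conditions are needed, and Section 4 constructs the least favourable models. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 MODEL AND ESTIMATION METHODS

### 2.1 The Joint Model

Follow-up is scaled to $[0,1]$, and subjects are independent and identically distributed. A subject has a latent process $X(t)=(X_1(t),\dots,X_J(t))^\top$. We wish to estimate
$$\mu_j(t)=EX_j(t),\qquad K_{jj'}(s,t)=\operatorname{Cov}\{X_j(s),X_{j'}(t)\}.$$
Let $T\in(0,\infty]$ be the time of exit from any cause, including censoring. Visits are planned at times $V_1,\dots,V_m$ and would give
$$Y_u=X(V_u)+\epsilon_u .$$
We observe $T\wedge1$, $1\{T>1\}$, and $(u,V_u,Y_u)$ for the visits with $V_u<T$. The labels $u$ are not chronological and may be assigned at random.

**(C1)** $X$ is Gaussian with continuous paths, and $P(T>1)>0$. For each $t\in[0,1]$, $P(T>t\mid X)$ is a function of $\{X(s):s\le t\}$.

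**(C2)** $m\ge2$. The $V_u$ are i.i.d. with an unknown positive density $g$ on $[0,1]$. The error vectors are i.i.d. with mean zero. The visit times, the errors and $(X,T)$ are mutually independent.

The rates need two further conditions. Fix $\alpha>0$ and $L\ge1$, and put $q=\lceil\alpha\rceil-1$. Write $\|\cdot\|$ for the $L^2(P)$ norm, and let $d_t(x,x')=\max_j\sup_{s\le t}|x_j(s)-x'_j(s)|$.

**(C3)** Each $X_j$ has mean-square derivatives of orders $0,\dots,q$ with norms at most $L$, and $\|X_j^{(q)}(t)-X_j^{(q)}(s)\|\le L|t-s|^{\alpha-q}$. Also $1/L\le g\le L$ and $E\exp(\epsilon_{uj}^2/L^2)\le2$.

**(C4)** $P(T>t\mid X)=\exp\{-\int_0^t\lambda_u(X)\,du\}$, where $\lambda$ and some $M$ are measurable and satisfy
$$0\le\lambda_t\le M_t,\qquad|\lambda_t(x)-\lambda_t(x')|\le\{M_t(x)+M_t(x')\}\,d_t(x,x'),\qquad EM_t(X)^8\le L^8 .$$

Let $\mathcal P(\alpha,L)$ be the class of models satisfying (C1)–(C4). In this class $P(T>1)\ge e^{-L}$, by Jensen's inequality.

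Apart from covariates, the model of Li et al. (2021) is a special case. There the $X_j$ are multiples of one finite-rank spline process, and $\lambda_t(x)=\lambda_0(t)e^{\gamma x_1(t)}$ with $\lambda_0$ bounded, so one may take $M_t=(1+|\gamma|)\lambda_t$. Condition (C4) also permits lagged values, cumulative exposures, running maxima, nonlinear effects and interactions between biomarkers. The analyst need not know which of these operate.

### 2.2 Identification and Estimation

**Theorem 1.** *If two models satisfying (C1) and (C2) give the same law to the observed data, then they have the same $\mu$ and $K$.*

No hazard need exist in this theorem. For example, $T$ may be the time at which a latent biomarker first reaches a threshold. The rank, the principal component variances and eigenspaces, and the loadings of a shared latent process are functions of $K$, so they are identified too.

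The estimator works backwards in time. It predicts the later values of the subjects who leave from a regression fitted to those who stay. The regressors are never observed, but their moments can be estimated from pairs of visits.

**Grid.** Take $h$ with $1/h$ an integer, and put $\eta=h^\alpha$. The grid $0=t_0<\dots<t_N=1$ consists of the multiples of $h$ and, if $h>\eta$, the points $h/2,h/4,\dots$ down to the first that is at most $\eta$. For $k\ge1$ put
$$\Delta_k=\min(t_k,h),\qquad B_k=\Delta_k/(h\eta).$$
Then $t_{k+1}-t_k=\Delta_k$ for $1\le k<N$. A subject's exit index is $\kappa=\max\{k:T>t_k\}$.

**Features.** For an interval $I$, let $\varphi_I(t)$ be the vector of powers $0,\dots,q$ of $(t-\inf I)/|I|$, and set
$$Z_{jI}=\frac1{|I|}\int_IX_j\,\varphi_I\,g\,dt,\qquad\Gamma_I=\frac1{|I|}\int_I\varphi_I\varphi_I^\top g\,dt .$$
The eigenvalues of $\Gamma_I$ are at least some known $\gamma_0(\alpha,L)>0$. Divide $(0,t_k]$ into cells of length $\Delta_k$. Let $Z_k$ stack the constant 1 and all the $Z_{jI}$ for these cells.

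Define $U_k$ from $Z_k$ by replacing $Z_{jI}$ with $|I|^{-1}1\{V_1\in I\}\varphi_I(V_1)Y_{1j}$. Define $W_k$ in the same way from visit 2. Both are observed when $\kappa\ge k$, and
$$E(U_kW_l^\top\mid X,T)=Z_kZ_l^\top. \tag{1}$$

Split the sample into three nearly equal parts, with averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

**Step 1.** Put $\hat s_k=\max\{\mathbb P_1(\kappa\ge k),e^{-L}/2\}$ and
$$\hat\omega_k=\frac{1\{\kappa\ge k\}}{\hat s_k}-\frac{1\{\kappa>k\}}{\hat s_{k+1}}\quad(k<N),\qquad\hat\omega_N=\frac{1\{\kappa=N\}}{\hat s_N}.$$
For each cell of length $h$, compute $(h\hat s_N)^{-1}\mathbb P_1[1\{T>1,V_1\in I\}\varphi_I(V_1)\varphi_I(V_1)^\top]$. Raise any eigenvalues below $\gamma_0$ to $\gamma_0$, and call the result $\hat\Gamma_I$.

**Step 2.** Fix a non-constant coordinate $F$ of $Z_N$, and proceed through $k=N,N-1,\dots,1$. If $F$ is a coordinate of $Z_k$, let $b_k$ be the corresponding unit vector. Otherwise solve the linear program
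$$b_k\in\arg\min_{|b|_1\le B_k}|\hat\Psi_k(b)|_\infty,\qquad\hat\Psi_k(b)=\mathbb P_2\big[1\{\kappa>k\}\,U_k\,(b_\kappa^\top W_\kappa-b^\top W_k)\big], \tag{2}$$
breaking ties by a fixed measurable rule. Set $b_0=0$ and $Z_0=U_0=W_0=1$.

**Step 3.** For coordinates $F,F'$ with coefficients $b_k,b'_k$, estimate $EF$ and $E(FF')$ by
$$\hat\theta(F)=\mathbb P_3\big[b_\kappa^\top U_\kappa\big],\qquad\hat\theta(F,F')=\mathbb P_3\Big[\sum_{k=0}^N\hat\omega_k\,(b_k^\top U_k)(b_k'^\top W_k)\Big].$$
For $t$ in a cell $I$ of length $h$, with $0$ assigned to the first cell, represent $X_j(t)$ by $\varphi_I(t)^\top\hat\Gamma_I^{-1}Z_{jI}$. By linearity this gives estimates of $EX_j(t)$ and $E\{X_j(s)X_{j'}(t)\}$. Truncate them to $[-L,L]$ and $[-L^2,L^2]$. The first is $\hat\mu_j(t)$, and the second minus $\hat\mu_j(s)\hat\mu_{j'}(t)$ is $\hat K_{jj'}(s,t)$.

In all, the procedure solves $O(J/h^2)$ linear programs, each with $O(J/h)$ variables and constraints. Let $\mathbb E$ denote expectation over the sample.

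**Theorem 2.** *Suppose $J\le n^L$. For a constant $C=C(\alpha,L)$, the following bounds hold for all $n\ge3$, all models in $\mathcal P(\alpha,L)$, and all $j,j',s,t$.*

*(a) If $1/h=\lceil(n/\log n)^{1/(4\alpha+2)}\rceil$, then*
$$\mathbb E|\hat\mu_j(t)-\mu_j(t)|\le C(\log n/n)^{\alpha/(4\alpha+2)}.$$

*(b) If $1/h=\lceil n^{1/(6\alpha+2)}\rceil$, then*
$$\mathbb E|\hat K_{jj'}(s,t)-K_{jj'}(s,t)|\le Cn^{-\alpha/(6\alpha+2)}.$$

**Theorem 3.** *Fix $\alpha>0$, $m\ge2$ and $L\ge L_0(\alpha)$. There is $c>0$ such that, for all large $n$, every $J$, and all estimators $\tilde\mu,\tilde K$,*
$$\sup_{\mathcal P(\alpha,L)}\mathbb E|\tilde\mu-\mu_1(1)|\ge c(\log n/n)^{\alpha/(4\alpha+2)},\qquad\sup_{\mathcal P(\alpha,L)}\mathbb E|\tilde K-K_{11}(1,1)|\ge cn^{-\alpha/(6\alpha+2)}.$$

Both rates are therefore exact, including the logarithm, and no fixed number of extra visits improves them. Without dropout, the pointwise rate for the mean is $n^{-\alpha/(2\alpha+1)}$ (Tsybakov, 2009). Dropout of unknown form halves this exponent.

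### 2.3 Dynamic Prediction

Let $\mathcal H_t$ be the closed span in $L^2(P)$ of 1 and $\{X_j(s):s\le t,\ j\le J\}$. Put $\mathcal H=\mathcal H_1$.

**Corollary 1.** *Consider the models satisfying (C1) and (C2) whose hazard is $\exp(\ell_t)$, where $\ell_t\in\mathcal H_t$ and $t\mapsto\ell_t$ is measurable and bounded in $L^2(P)$. Among these models, the law of the observed data determines $\ell_t$ for almost every $t$.*

The class contains current value, slope, lagged and cumulative associations, with time-varying coefficients. If the errors are normal, their covariance is then determined by $E[Y_1Y_1^\top1\{T>1\}]$. A population observed at two visits thus determines the dynamic prediction of $T$ for a new patient with any number of visits, without a prior choice among these association structures.

## 3 ILLUSTRATION OF THE CONDITIONS

One visit is insufficient. Even without dropout, it cannot distinguish a constant $N(0,1)$ path from a stationary Ornstein–Uhlenbeck process with unit variance.

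The remaining examples, and those of Section 4, share one template. Take $J=1$, uniform visit times, standard normal errors, and
$$X(t)=\sum_{i\ge1}\xi_if_i(t)+\zeta f_0(t). \tag{3}$$
The $f_i$, $i\ge1$, are smooth bumps with disjoint supports in $(0,1/3)$. The smooth function $f_0$ vanishes on $[0,2/3]$ and has $f_0(1)=1$. With probability $\pi=\pi(X)$ the subject stays, so that $T=\infty$. Otherwise $T$ is uniform on $(1/3,2/3]$.

**Normality cannot be dropped, for any $m$.** Take $m+1$ random signs $\xi_i$ and $\zeta=\prod_i\xi_i$. In one model the signs are uniform and $\pi=1/2$. In the other they have density $1+\zeta/4$ relative to the uniform law, and $\pi=1/(2+\zeta/2)$. Those who stay have sub-density $1/2$ in both models. For those who leave, the sub-densities differ by $\zeta/4$, which vanishes on averaging over an unmeasured sign. The observed laws agree, but $\mu(1)$ is $0$ in one model and $1/4$ in the other.

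**Dropout must not anticipate the future.** Use no bumps. Compare $\zeta\sim N(0,1)$, $\pi=1/2$ with $\zeta\sim N(0,2)$, $\pi=e^{-\zeta^2/4}/\sqrt2$. The observed laws agree, but the covariances differ.

**Uniform consistency needs a condition such as (C4).** Add to the last example one bump with $\xi_1=\varepsilon\zeta$. Both models now satisfy (C1)–(C3), yet their observed laws merge in total variation as $\varepsilon\to0$.

## 4 LEAST FAVOURABLE SCENARIOS

In (3), let the bumps be translates of one smooth shape, rescaled to width $h$ and height $\delta=c_0h^\alpha$, where $c_0\le1$. If $r_i$ is the peak of bump $i$, then $\xi_i=X(r_i)/\delta$. In each scenario $\pi$ is a function $\tilde\pi$ truncated to $[1/4,3/4]$.

**Scenario 1 (mean).** Use $p=\lfloor1/(4h)\rfloor$ bumps. The vector $(\xi,\zeta)$ is Gaussian with unit variances, $\operatorname{Cov}(\zeta,\xi_1)=1/2$, and $\operatorname{Cov}(\zeta,\xi_i)=0$ for $i>1$. Also $E\xi=0$. Write $\Omega=\operatorname{Cov}(\xi)$.

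- In model 0, $\Omega=I$ and $E\zeta=0$.
- In model $k\in\{3,\dots,p\}$, $\xi_k$ has correlation $1/4$ with each of $\xi_1$ and $\xi_2$, the other correlations within $\xi$ are zero, and $E\zeta=-\delta/28$.

Put
$$\tilde\pi=\tfrac12\exp\{\delta(\Omega^{-1}\xi)_2-\tfrac12\delta^2(\Omega^{-1})_{22}\}.$$
Tilting by $2\tilde\pi$ preserves covariances. It shifts $\xi_2$ by $\delta$, leaves the other $\xi_i$ unshifted, and shifts $\zeta$ by $\delta(\Omega^{-1})_{12}/2$. Now $(\Omega^{-1})_{12}$ is $0$ in model 0 and $1/14$ in model $k$. Hence the tilted means are the same in all models, although $\mu(1)$ differs by $\delta/28$.

**Scenario 2 (covariance).** Use two bumps, with $\xi$ centred Gaussian with unit variances, and $\zeta=\xi_1+\xi_2$.

- In model 0, the $\xi_i$ are independent and $\tilde\pi=1/2$.
- In model 1, they have correlation $\delta$, and $2\tilde\pi$ is the ratio of the model 0 density of $\xi$ to its model 1 density.

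The values of $K(1,1)$ differ by $2\delta$.

In both scenarios, apart from truncation, the models can be told apart only through subjects with visits in two particular bumps. Such subjects have frequency $O(h^2)$. The signal they carry is $O(\delta^2)$ in Scenario 1 and $O(\delta^3)$ in Scenario 2, which accounts for the two exponents.

## 5 DISCUSSION

In a Gaussian joint model, the latent process is identified by normality and the direction of time. The survival sub-model is not needed for this purpose, and the estimator above offers a check on a fitted joint model that does not rely on it.

The worst-case rates are slow. They are caused by early features that have small variance but predict the future well. Reduced rank alone does not remove the problem, since Scenario 2 has rank two.

The results have limitations. Visit times are random and non-informative. Exit may depend on the latent path but not on the measurement errors. Covariates are omitted, though discrete ones can be handled by stratification. Slope effects are covered by Theorem 1 and Corollary 1, but in general not by (C4). The estimator uses $\alpha$ and $L$, and we have not studied adaptation or finite-sample performance. Finally, as in other joint models, $X(t)$ is defined after exit, which needs careful interpretation when exit is death.

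## Appendix

### A.1 Notation and Lemmas

Positive constants $c,C$ may change between appearances. In Lemmas 2–5 they depend only on $(\alpha,L)$. The symbol $E$ refers to a new subject, with any estimated coefficients held fixed.

**Lemma 1.** *For a Gaussian variable $R$ with any mean, and any event $A$,*
$$E(R^21_A)\ge cP(A)^3\|R\|^2,\qquad(ER^8)^{1/8}\le C\|R\|.$$

*Proof.* Let $\|R\|=1$. Either the variance or the squared mean is at least $1/2$. In both cases $P(|R|\le x)\le C_0x$ for $x\le1/4$, with an absolute constant $C_0\ge2$. Taking $x=P(A)/(2C_0)$ gives $E(R^21_A)\ge x^2P(A)/2$. The moment bound is standard. ∎

In the rest of A.1 assume (C1)–(C4). For $R\in\mathcal H$ define the seminorm
$$[R]_t=\max\Big\{|ER|,\ \max_j\sup_{s\le t}|E\{RX_j(s)\}|\Big\}\le L\|R\|.$$
Define the self-adjoint operator $Q_t$ on $\mathcal H$ by $E\{(Q_tR)G\}=E[RG1\{T>t\}]$ for all $G\in\mathcal H$. Lemma 1 gives $cI\le Q_t\le I$.

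**Lemma 2.** *Let $R,G\in\mathcal H$.*

*(a) If $A=\{s<T\le t\}$ and $w=t-s$, or if $A=\{T>t\}$ and $w=1$, then*
$$|\operatorname{Cov}(RG,1_A)|\le Cw\,[R]_t\,\|G\|.$$

*(b) $[R]_t\le C[Q_tR]_t$.*

*Proof.* (a) We use Gaussian integration by parts in difference form. Let $\psi(X)=P(A\mid X)$, so that $\|\psi(X)\|\le Lw$. Let $y(s)=\operatorname{Cov}\{X(s),R\}$, so that $d_t(y,0)\le C[R]_t$. Put
$$\Lambda_\theta=\exp\{\theta(R-ER)-\theta^2\operatorname{Var}(R)/2\}.$$
Tilting by $\Lambda_\theta$ shifts $(X,G)$ by $\theta(y,\operatorname{Cov}(G,R))$. Hence
$$E\{G\psi(X)\Lambda_\theta\}=E\big[\{G+\theta\operatorname{Cov}(G,R)\}\psi(X+\theta y)\big]. \tag{A.1}$$
Likewise $EM_u(X+\theta y)^4=E\{M_u(X)^4\Lambda_\theta\}\le L^4\|\Lambda_\theta\|$, and $\|\Lambda_\theta\|\to1$ as $\theta\to0$.

Write $S_u=\exp(-\int_0^u\lambda_v\,dv)$ and $\bar M=\int_0^1M_u\,du$. For $u\le t$, (C4) gives
$$|S_u(x)-S_u(x')|\le\{\bar M(x)+\bar M(x')\}d_t(x,x'),$$
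$$|(\lambda_uS_u)(x)-(\lambda_uS_u)(x')|\le\big[M_u(x)+M_u(x')+M_u(x)\{\bar M(x)+\bar M(x')\}\big]d_t(x,x').$$
Since $\psi$ is $\int_s^t\lambda_uS_u\,du$ or $S_t$, the inequalities of Hölder and Minkowski yield
$$\limsup_{\theta\downarrow0}\theta^{-1}\|\psi(X+\theta y)-\psi(X)\|\le Cw[R]_t.$$
Subtract $E\{G\psi(X)\}$ from (A.1), divide by $\theta$, and let $\theta\downarrow0$. This gives
$$|\operatorname{Cov}\{(R-ER)G,1_A\}|\le Cw[R]_t\|G\|.$$
The remaining term satisfies $|ER|\,|\operatorname{Cov}(G,1_A)|\le Lw[R]_t\|G\|$.

(b) Put $D=Q_t-P(T>t)I$. Part (a) says that $\|DR\|\le C[R]_t$ for every $R\in\mathcal H$. Since $D$ commutes with $Q_t$, applying this bound to $Q_tR$ gives
$$\|DR\|=\|Q_t^{-1}D(Q_tR)\|\le C[Q_tR]_t .$$
Now apply $[\cdot]_t$ to the identity $P(T>t)R=Q_tR-DR$. ∎

Both choices of $h$ in Theorem 2 satisfy
$$\sqrt{\log n/n}\le Ch\eta^2. \tag{A.2}$$
Put $A_k=\{\kappa=k\}$ and $p_k=P(A_k)$. Put $w_k=t_{k+1}-t_k$ for $k<N$, and $w_N=1$. Then $p_k\le Lw_k$, and the construction of the grid gives
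$$N\le C/h,\quad w_0\le\eta,\quad\sum_kw_k=2,\quad\Delta_k\ge\tfrac12\min(h,\eta),\quad B_k\le1/\eta,\quad\sum_{1\le k<N}\frac{w_k}{B_k}\le Nh\eta\le C\eta. \tag{A.3}$$

**Lemma 3.** *Let $1\le k<N$ and $R\in\mathcal H$.*

*(a) $|E(RZ_k)|_\infty\le C[R]_{t_k}$, and $[R]_{t_{k+1}}\le C\{|E(RZ_k)|_\infty+\eta\|R\|\}$.*

*(b) For each coordinate $F$ of $Z_N$ there is $b^*$ with $|b^*|_1\le B_k$ and $[F-b^{*\top}Z_k]_{t_{k+1}}\le C/B_k$.*

*Proof.* (a) Each non-constant feature integrates some $X_j$ against a measure of mass at most $L$. This gives the first bound.

The map $X_j\mapsto\varphi_I(t)^\top\Gamma_I^{-1}Z_{jI}$ reproduces polynomials of degree at most $q$. Its coefficients are bounded when $t$ is within distance $|I|$ of $I$. For such $t\in[0,1]$, Taylor's formula in $L^2(P)$ gives
$$\|X_j(t)-\varphi_I(t)^\top\Gamma_I^{-1}Z_{jI}\|\le C|I|^\alpha\le C\eta. \tag{A.4}$$
Every $t\le t_{k+1}$ is that close to a cell of $(0,t_k]$. The second bound follows.

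(b) We may assume $F\ne0$. Let $b^*$ minimize $\|F-b^\top Z_k\|^2+2\sigma|b|_1$ with $\sigma=\|F\|^2/(2B_k)$, and put $R^*=F-b^{*\top}Z_k$. Comparison with $b=0$ gives $|b^*|_1\le B_k$ and $\|R^*\|\le\|F\|\le C$. The optimality conditions give $|E(R^*Z_k)|_\infty\le\sigma$. Apply (a) and $\eta\le1/B_k$. ∎

Fix $F$. Let $\Psi_k$ be $\hat\Psi_k$ with $\mathbb P_2$ replaced by $E$, and put
$$\mathcal E_k=\sup_{|b|_1\le B_k}|\hat\Psi_k(b)-\Psi_k(b)|_\infty .$$

**Lemma 4.** *If (A.2) holds and $J\le n^L$, then $(\mathbb E\,\mathcal E_k^2)^{1/2}\le C/B_k$ for $1\le k<N$.*

*Proof.* We use Bernstein's inequality in the following form. Suppose martingale differences have conditional $r$th absolute moments at most $r!\,v_ia^{r-2}/2$ for all integers $r\ge2$, with nonrandom $v_i$ and $a$. Then their sum exceeds $(2x\sum v_i)^{1/2}+ax$ in absolute value with probability at most $2e^{-x}$. This follows by iterating the moment generating function bound in Boucheron et al. (2013, Theorem 2.10). The maximum of $n^C$ such sums therefore has $L^2$ norm at most
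$$C\Big\{\Big(\log n\sum v_i\Big)^{1/2}+a\log n\Big\}.$$

Let $U$ and $W$ be coordinates of $U_k$ and $W_{k'}$, where $k'\ge k$. Condition on the visit times. Cauchy–Schwarz, the sub-Gaussian moments of the measurements, and $\|P(A_l\mid X)\|\le Lw_l$ give
$$E(|UW|^r1_{A_l})\le w_l\,C^rr!\,\Delta_k^{2-2r}. \tag{A.5}$$

We split the error into three parts. The first is the term involving $b$. It is at most $1/\eta$ times the largest absolute entry of $(\mathbb P_2-E)[1\{\kappa>k\}U_kW_k^\top]$. By (A.5), summed over $l$, its $L^2$ norm is at most
$$\frac C\eta\Big(\frac{\sqrt{\log n/n}}{\Delta_k}+\frac{\log n}{n\Delta_k^2}\Big). \tag{A.6}$$

For the term involving $b_\kappa$, condition on all the exit indices, and order the subjects by decreasing index. The subjects remain independent. By (2), $b_l$ depends only on subjects with index greater than $l$. Each subject's coefficient is therefore predictable, and subtracting conditional means produces martingale differences. By (A.5), we may take
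$$a=\frac C{\eta\Delta_k^2},\qquad v_i=\frac{Cw_l}{p_l\eta^2\Delta_k^2}\quad\text{for a subject with index }l.$$
Since $E(w_\kappa/p_\kappa)\le2$, this second part also obeys (A.6).

The third part is the difference between the averaged conditional means and the population value. With $\hat p_l=\mathbb P_2(A_l)$, it equals
$$\sum_{l>k,\ p_l>0}(\hat p_l-p_l)\,E(Z_kZ_l^\top\mid A_l)\,b_l .$$
Any two features $Z,Z'$ satisfy $E(Z^2Z'^21_{A_l})\le Cw_l$. The entries of the conditional moment matrix are thus at most $C(w_l/p_l)^{1/2}$ in absolute value. Since $\mathbb E(\hat p_l-p_l)^2\le Cp_l/n$, the third part has $L^2$ norm at most
$$C\eta^{-1}\sum_l(w_l/n)^{1/2}\le C\eta^{-1}(N/n)^{1/2}.$$
By (A.2) and (A.3), all three bounds are at most $Ch\eta/\Delta_k=C/B_k$. ∎

Put $G_k=b_k^\top Z_k$, $R_k=F-G_k$ and, for $k<N$, $\rho_k=[R_k]_{t_{k+1}}$. Note that $R_N=0$, $G_0=0$ and $\rho_0\le C$.

**Lemma 5.** *Under the conditions of Lemma 4, $\mathbb E\rho_k^2\le C/B_k^2$ and $\mathbb E\|G_k\|^2\le C$ for $1\le k<N$.*

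*Proof.* If $F$ is a coordinate of $Z_k$, then $R_k=0$. Otherwise, (1) gives
$$\Psi_k(b)=E[Z_k(F-b^\top Z_k)1\{T>t_{k+1}\}]-\sum_{k<l<N}E(Z_kR_l1_{A_l}).$$
By Lemmas 2(a) and 3(a), the sum has maximum norm at most $CD_k$, where $D_k=\sum_{k<l<N}w_l\rho_l$. By the same lemmas, the first term has maximum norm at most $C/B_k$ at the vector $b^*$ of Lemma 3(b). The definition of $b_k$ gives $|\Psi_k(b_k)|_\infty\le|\Psi_k(b^*)|_\infty+2\mathcal E_k$. Therefore
$$|E\{Z_k(Q_{t_{k+1}}R_k)\}|_\infty\le C(B_k^{-1}+\mathcal E_k+D_k).$$
Apply Lemma 3(a) to $Q_{t_{k+1}}R_k$, and then Lemma 2(b). This gives
$$\rho_k\le C(B_k^{-1}+\mathcal E_k+D_k+\eta\|R_k\|).$$

Next, $\|R_k\|^2=E(R_kF)-b_k^\top E(R_kZ_k)\le C\|R_k\|+CB_k\rho_k$, so
$$\|R_k\|\le C\{1+(B_k\rho_k)^{1/2}\}. \tag{A.7}$$
Since $\eta\le1/B_k$, we get $\eta\|R_k\|\le C\{B_k^{-1}+(\rho_k/B_k)^{1/2}\}$. Absorbing the square root by Young's inequality leaves
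$$\rho_k\le C(B_k^{-1}+\mathcal E_k+D_k). \tag{A.8}$$

Let $x_k=(\mathbb ED_k^2)^{1/2}$, so that $x_{N-1}=0$. Lemma 4 and (A.8) give
$$x_{k-1}\le(1+Cw_k)x_k+Cw_k/B_k.$$
By iteration and (A.3), $x_k\le C\eta$ for all $k$. The two claims now follow from (A.8) and (A.7). ∎

### A.2 Proofs of Theorems

**Proof of Theorem 1.** Let $P$ and $P'$ be the two models. Constants in this proof may depend on them and on the variable $F$ below.

*A common space.* All visits are seen when $T>1$, so $g$ is identified. For $r,s\le t$, the observed law determines the measure
$$E[Y_{1j}Y_{2j'}1\{T>t,\ V_1\in dr,\ V_2\in ds\}]=E[X_j(r)X_{j'}(s)1\{T>t\}]\,g(r)g(s)\,dr\,ds.$$
First moments are determined in the same way. By mean-square continuity,
$$E[RG1\{T>t\}]=E'[RG1\{T>t\}] \tag{A.9}$$
for all finite affine combinations $R,G$ of values of $X$ on $[0,t]$. The case $t=0$ follows by letting $t\downarrow0$.

By (A.9) at $t=1$ and Lemma 1, the $L^2(P)$ and $L^2(P')$ norms are equivalent on affine combinations. We may therefore identify the spaces $\mathcal H_t$ of the two models, and (A.9) extends to all $R,G\in\mathcal H_t$. In each model, conditional expectation given the path up to $t$ acts on $\mathcal H$ as that model's orthogonal projection onto $\mathcal H_t$.

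*A partition.* Fix $F\in\mathcal H$, and let $F_t$ be its projection onto $\mathcal H_t$ under $P'$. The nondecreasing function $E'F_t^2$ is left-continuous, because $\bigcup_{s<t}\mathcal H_s$ is dense in $\mathcal H_t$. For a partition $0=u_0<\dots<u_r=1$, put
$$D_k=F_{u_{k+1}}-F_{u_k},\qquad v_k=E'D_k^2,\qquad p_k=P(u_k<T\le u_{k+1}).$$

We can make $\max_kv_kp_k$ arbitrarily small. Given $\varepsilon>0$, include in the partition all atoms of $T$ in $(0,1]$ with mass greater than $\varepsilon$. Once the mesh is small enough, intervals ending at such an atom have $v_k\le\varepsilon$ by left continuity, and all other intervals have $p_k\le3\varepsilon$. Along such partitions, Hölder's inequality gives
$$\sum_kv_k^{1/2}p_k^{3/4}\le\max_k(v_kp_k)^{1/8}\Big(\sum_kv_k\Big)^{3/8}\Big(\sum_kp_k\Big)^{5/8}\to0. \tag{A.10}$$

*Comparison of increments.* For $G\in\mathcal H_{u_{k+1}}$, apply (A.9) at $u_{k+1}$. On $\{u_k<T\le u_{k+1}\}$, use Lemma 1 and Hölder's inequality with exponents $8,8,4/3$. This gives
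$$\big|E[GD_k1\{T>u_k\}]-E'[GD_k1\{T>u_k\}]\big|\le C\|G\|v_k^{1/2}p_k^{3/4}. \tag{A.11}$$

Let $H_k$ be the projection of $D_k$ onto $\mathcal H_{u_k}$ under $P$, and take $G=H_k$. By (C1), the $P'$ term is zero and the $P$ term is $E[H_k^21\{T>u_k\}]$. Lemma 1 then yields
$$\|H_k\|\le Cv_k^{1/2}p_k^{3/4}.$$

Next take $G=D_k$. Gaussian projection residuals are independent of the past. By (C1), the two terms in (A.11) are therefore
$$\|D_k-H_k\|^2P(T>u_k)+E[H_k^21\{T>u_k\}]\qquad\text{and}\qquad v_kP(T>u_k).$$
Hence $\big|\|D_k-H_k\|^2-v_k\big|\le Cv_kp_k^{3/4}$.

Finally write
$$F=F_0+\sum_k(D_k-H_k)+\sum_kH_k.$$
Under $P$, the terms $D_k-H_k$ are orthogonal to each other and to $\mathcal H_0$. The last sum tends to zero in norm, by (A.10). Thus
$$EF=EF_0+o(1),\qquad EF^2=EF_0^2+\sum_kv_k+o(1).$$
The first two moments of $F_0$ agree in the two models, by (A.9) at $t=0$. Also $E'F=E'F_0$ and $\sum_kv_k=E'F^2-E'F_0^2$. So $EF=E'F$ and $EF^2=E'F^2$ for every $F\in\mathcal H$, which proves the theorem. ∎

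**Proof of Corollary 1.** By Theorem 1, two candidate models have the same law for $X$. Let $S_t,S'_t$ be their conditional survival functions. Differentiate (A.9) in $t$, with $R=1$ and with $G$ ranging over rational affine combinations of values at rational times before $t$. By density, for almost every $t$,
$$E(Ge^{\ell_t}S_t)=E(Ge^{\ell'_t}S'_t)\qquad\text{for all }G\in\mathcal H_t .$$
Take $G=\ell_t-\ell'_t$. Gaussian moment bounds give
$$E\{G(e^{\ell_t}-e^{\ell'_t})S_t\}=E\{Ge^{\ell'_t}(S'_t-S_t)\}\le C\|G\|\int_0^t\|\ell_u-\ell'_u\|\,du.$$
The left side is at least $E\{G^2e^{\min(\ell_t,\ell'_t)}S_t\}$. By Markov's inequality, the factor multiplying $G^2$ exceeds a positive constant, independent of $t$, with probability at least $1/2$. So the left side is at least $c\|G\|^2$, by Lemma 1. Gronwall's inequality now gives $\ell_t=\ell'_t$ for almost every $t$. ∎

**Proof of Theorem 2.** We compute biases and variances conditionally on the first two parts of the sample.

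*First moments.* The absolute bias of $\hat\theta(F)$ is $|\sum_{k<N}E(R_k1_{A_k})|$. By Lemma 2(a), it is at most $C\sum_{k<N}w_k\rho_k$. By Lemma 5 and (A.3), its expectation is at most $C\eta$. By (A.5) and (A.2), the variance is at most
$$\frac Cn\sum_{k\ge1}\frac{w_kB_k^2}{\Delta_k^2}\le\frac C{nh^2\eta^2}\le C\eta^2.$$
Hence $\mathbb E|\hat\theta(F)-EF|\le C\eta$ for either choice of $h$.

*Second moments.* The weights satisfy $\sum_k\hat\omega_k=1$ and $\sum_k|\hat\omega_k|\le C$. Up to sign, the bias of $\hat\theta(F,F')$ is therefore $\sum_{k<N}E(\hat\omega_k\Xi_k)$, where
$$\Xi_k=FF'-G_kG'_k=R_kF'+G_kR'_k .$$
Since $\hat\omega_k=\hat s_k^{-1}1_{A_k}-(\hat s_{k+1}^{-1}-\hat s_k^{-1})1\{T>t_{k+1}\}$, Lemma 2(a) gives
$$|E(\hat\omega_k\Xi_k)|\le C(w_k+\hat s_k-\hat s_{k+1})(\rho_k+\rho'_k\|G_k\|)+C|E\hat\omega_k|\,(1+\|G_k\|\|G'_k\|). \tag{A.12}$$
The first two parts of the sample are independent, and $\mathbb E(\hat s_k-\hat s_{k+1})\le p_k\le Lw_k$. By Lemma 5 and (A.3), the first terms of (A.12) have expected sum at most $C\eta$.

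For the second terms, the floor in $\hat s_k$ is inactive for all $k$, except on an event of probability at most $C/n$. On that event, use $\sum_k|E\hat\omega_k|\le C$. Off it,
$$|E\hat\omega_k|\le C\big\{|\mathbb P_1(A_k)-p_k|+p_k|\hat s_{k+1}-P(T>t_{k+1})|\big\}.$$
By independence and Lemma 5, the second terms have expected sum at most $C(N/n)^{1/2}\le C\eta$.

For the variance, put $z_k=(b_k^\top U_k)(b_k'^\top W_k)$. Then $(\sum_k\hat\omega_kz_k)^2\le C\sum_k|\hat\omega_k|z_k^2$. Moreover $|\hat\omega_k|\le C(1_{A_k}+\hat s_k-\hat s_{k+1})$ for $k<N$, and $|\hat\omega_N|\le C$. By (A.5), the expected conditional variance is at most
$$\frac Cn\sum_{k\ge1}\frac{w_kB_k^4}{\Delta_k^2}\le\frac C{nh^2\eta^4}.$$
For the choice of $h$ in (b), this is at most $C\eta^2$. Hence $\mathbb E|\hat\theta(F,F')-E(FF')|\le C\eta$.

*Conclusion.* Raising eigenvalues to $\gamma_0$ is the Frobenius projection onto a convex set that contains $\Gamma_I$. Thus $\hat\Gamma_I^{-1}$ is bounded, and its expected distance from $\Gamma_I^{-1}$ is at most $C(nh)^{-1/2}\le C\eta$. With (A.4), the estimated first moments of $X$ have expected error at most $C\eta$, and so do the second moments in case (b). Truncation does not increase these errors, and it keeps $\hat\mu$ bounded in the product defining $\hat K$. Substituting $\eta=h^\alpha$ gives both claims. ∎

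**Proof of Theorem 3.** We use the scenarios of Section 4. If $J>1$, the other biomarkers are independent pure noise.

*Membership in the class.* The bumps have disjoint supports, height at most $h^\alpha$, and coefficients of unit norm. So (C3) holds once $L\ge L_0(\alpha)$. The hazard is zero outside $(1/3,2/3]$, and on that interval it equals
$$\frac{3(1-\pi)}{1-(3t-1)(1-\pi)}.$$
This is a bounded Lipschitz function of $\log\tilde\pi$.

In Scenario 1, $\log\tilde\pi$ is an affine function of at most three values $x(r_i)$, with bounded coefficients. So (C4) holds with constant $M_t$. In model 1 of Scenario 2, $\log\tilde\pi$ is a constant plus a quadratic form in $\xi(x)=(x(r_1),x(r_2))/\delta$, whose matrix has norm $O(\delta)$. So (C4) holds with $M_t(x)=C(1+|\xi(x)|)$.

*Reduction to a second moment.* Reveal all the planned visit times, which can only make estimation easier. Let $p_k$ now denote the density of one subject's data in model $k$. Let $\tilde p_k$ be the possibly signed density obtained by using $\tilde\pi$ in place of $\pi$. Then $\int\tilde p_k=1$. Gaussian tail bounds and Cauchy–Schwarz give
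$$\int|p_k-\tilde p_k|\le2E|\pi-\tilde\pi|\le Ce^{-c/\delta}.$$
Put $d_k=\tilde p_k-\tilde p_0$. Since $\delta$ will be polynomially small in $n$, the $L^1$ distance between $p_k^{\otimes n}$ and $(p_0+d_k)^{\otimes n}$ tends to zero uniformly in $k$. If $\mathcal K$ is the set of alternatives, Cauchy–Schwarz gives
$$\int\Big|\frac1{|\mathcal K|}\sum_{k\in\mathcal K}p_k^{\otimes n}-p_0^{\otimes n}\Big|\le\Big\{\frac1{|\mathcal K|^2}\sum_{k,l\in\mathcal K}\Big(1+\int\frac{d_kd_l}{p_0}\Big)^n-1\Big\}^{1/2}+o(1). \tag{A.13}$$

Take densities in $T$ relative to the uniform law on $(1/3,2/3]$ plus a unit mass at $\infty$. Fix the visit times and the value of $T$. Let $\Sigma_k$ be the covariance matrix in model $k$, before selection, of the measurements that are observed. Write $\phi_{a,\Sigma}$ for a normal density. Since $1/4\le\pi\le3/4$, we have $p_0\ge\phi_{0,\Sigma_0}/4$.

The dimension is at most $m$, and $I\le\Sigma_0\le CI$. Differentiating along the segment from $\Sigma_0$ to $\Sigma$ shows that
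$$\int\frac{(\phi_{a,\Sigma}-\phi_{a,\Sigma_0})^2}{\phi_{0,\Sigma_0}}\le C|\Sigma-\Sigma_0|^2 \tag{A.14}$$
when $a$ is bounded and the matrix norm $|\Sigma-\Sigma_0|$ is small.

*Scenario 1.* The density $\tilde p_k$ is $\frac12\phi_{a,\Sigma_k}$ for a subject who stays, and $\phi_{0,\Sigma_k}-\frac12\phi_{a,\Sigma_k}$ for one who leaves. Here $a_u=\delta f_2(V_u)$ does not depend on $k$.

The matrix $\Sigma_k-\Sigma_0$ is $O(\delta^2)$. It vanishes unless one visit falls in bump $k$ and another in bump 1 or 2, an event of probability $O(h^2)$. By (A.14),
$$\int d_k^2/p_0\le Ch^2\delta^4 .$$

Let $k\ne l$. In models 0 and $l$, the variable $\xi_k$ is independent of all the others and does not enter $\tilde\pi$. So $d_l/p_0$ does not depend on the measurements in bump $k$. Integrating $d_k$ over those measurements gives zero, because the remaining Gaussian marginals agree. Hence $\int d_kd_l/p_0=0$.

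The right side of (A.13) is thus at most $\{Ch\exp(Cnh^2\delta^4)\}^{1/2}+o(1)$. Take $h=(\log n/n)^{1/(4\alpha+2)}$, so that $nh^2\delta^4=c_0^4\log n$. For small $c_0$, the bound tends to zero.

*Scenario 2.* Here $d_1=0$ for a subject who stays, and $d_1=\phi_{0,\Sigma_1}-\phi_{0,\Sigma_0}$ for one who leaves. In the latter case no late visit is observed. So $\Sigma_1-\Sigma_0$ is $O(\delta^3)$, and it vanishes unless both bumps contain a visit. By (A.14),
$$\int d_1^2/p_0\le Ch^2\delta^6.$$
Take $h=n^{-1/(6\alpha+2)}$, so that $nh^2\delta^6=c_0^6$. For small $c_0$ and large $n$, (A.13) is at most 1.

In each scenario, model 0 and the mixture of alternatives are eventually within total variation distance $1/2$. The target is constant over the alternatives and differs from its value in model 0 by at least $\delta/28$. Integrate the triangle inequality against the minimum of the two densities. This shows that the two risks of any estimator sum to at least $\delta/56$. Substituting $\delta=c_0h^\alpha$ proves both bounds. ∎
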